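# Deciding Space by Space Costs a Sharp Factor of Two: Worst-Case Limits of Multimodal Label-Noise Detection with Gaussian Marginals and a Clean Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal label-noise detectors consult several representation spaces before keeping an example. The REFINE detector of Zou and Xia takes one decision in each space and keeps the union over the spaces it trusts. Its analysis assumes Gaussian classes within each space and a clean majority, and leaves the dependence between spaces unspecified. We determine how far guarantees under these assumptions can be improved, for any number of classes and $M\ge2$ spaces.

We work at the population level, with known class weights and marginals, and measure the error probability under the worst dependence. The best guarantee $V$ of any detector is the value of an explicit linear program. A union of trusted spaces can miss $V$ by an unbounded factor. In contrast, assigning each competing class to one space and intersecting the decisions guarantees $(1+\sqrt{1-2/M})V<2V$. Conversely, we construct jointly Gaussian instances, with many classes and small variance, on which every way of combining one bit per space has error at least $(2-4/\sqrt M)V$. The constant two is therefore sharp. Both assumptions are needed: the worst-case factor is exactly $M/2$ without Gaussianity, and lies between $M/4$ and $M/2$ without a clean majority.

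## 1 Introduction

Sample selection protects a classifier from noisy labels by removing suspicious examples. A multimodal model offers several places to look for them, since it has a representation space for each modality and another for their fusion. Zou and Xia [1] exploit this in REFINE. For each class, their method chooses some spaces to trust, tests the label in each of them, and keeps an example that passes at least one test.

The theory in [1] treats two classes. It ranks the spaces and bounds recall and precision within a single space, but it does not bound the error of the combined detector. Its assumptions also describe each space separately, so any guarantee derived from them must hold however the spaces depend on one another. This raises a question: *what is the best guarantee that these assumptions permit, and how much of it is lost by taking a separate decision in each space?*

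The answer depends on the classes from which the mislabeled examples come, which we call *rivals*. One space may expose one rival and miss another, so trust should be allocated rival by rival. The best guarantee turns out to be the cost of a fractional allocation, while an integral allocation needs only one decision per space.

For general costs, the gap between the two allocations can approach $M/2$ [4]. We show that the two assumptions of [1] together bring it below two. We then show that no choice of local tests and no rule for combining them achieves a smaller constant.

**Contributions.** All results concern population error when only the class weights and the per-space distributions are specified.

- We express the best guarantee $V$ as a polymatroid intersection problem (Theorem 2). A fixed union of trusted spaces never guarantees more than the best single space (Proposition 1).
- Our main result is that, for Gaussian marginals with a clean majority, the worst-case price of one bit per space lies between $2-4/\sqrt M$ and $1+\sqrt{1-2/M}$ (Theorems 4 and 5). The lower bound holds at every noise rate in $(0,1/2)$, for a suitable number of classes and variance, even if the detector knows the joint distribution.
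- The price becomes linear in $M$ if either assumption is removed (Theorems 6 and 7).

## 2 Related Work

### 2.1 Label-Noise Detection and Information Fusion

FINE [2] scores examples by their alignment with a class eigenvector. REFINE [1] improves this direction and uses several spaces. Combining local decisions is also the subject of decentralized detection [10], which most often assumes conditionally independent observations.

The closest work on unknown dependence is by de Oliveira, Ishii and Lin [3]. For finite signal sets, they show that the best single source is optimal with two states and two actions. They characterize the value with more states by a concavification. Theorem 2 is an explicit counterpart of that characterization for label verification, and its two-class case corresponds to their best-source theorem. We use it as the benchmark for the main result.

### 2.2 Submodular Cost Allocation and Gaussian Convexity

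Our linear program is the standard relaxation of monotone submodular cost allocation. With $n$ items and $M$ agents, its integrality gap is at most $1+\ln n$ by Chekuri and Ene [5], and at most $M/2$ by Mizutani [4]. The latter bound is tight. It extends a theorem of Lovász [7], whose sharpness is due to Aharoni, Holzman and Krivelevich [8].

We obtain a bound independent of $n$ and $M$ for the costs that arise in the Gaussian model. Our lower bounds also cover all detectors that use one bit per space, a much larger family than the allocations.

Our rounding combines the repeated rounds of Kleinberg and Tardos [9] with Lovász's paired thresholds. Its analysis uses Ehrhard's inequality [11] to compare a convex function of a Gaussian vector with a linear one. We take this comparison from Paouris and Valettas [12] and Gozlan, Madiman, Roberto and Samson [13].

## 3 Preliminaries

### 3.1 Problem Formulation

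Fix one observed class and call it $0$. The rivals form the set $J=\{1,\dots,K-1\}$. An example has representations $z=(z^1,\dots,z^M)$, where $M\ge2$ counts all spaces. A fused space is treated like any other: as in the proofs of [1], no functional relation between spaces is used. Put
$$b_j=\mathbb P(y=j\mid\tilde y=0),\qquad \tau=\frac1{b_0}\sum_{j\in J}b_j .$$
We assume $b_0>0$ and omit rivals of weight zero.

Noise is class-conditional, so $z$ has a law $P_j$ determined by the true class $j$. Let $Q_j^r$ be its marginal in space $r$. We call $(b_j,Q_j^r)_{j,r}$ the *profile*, and any family $P=(P_j)$ with these marginals a *coupling*. Every profile extends to a noise model whose other observed classes are noise-free.

The following are the assumptions of [1], stated for $K$ classes.

**Assumption 1.** $Q_j^r=\mathcal N(v_j^r,\sigma^2I)$, with $\|v_j^r\|=1$ and $\sigma>0$.

**Assumption 2.** Clean examples are a majority, that is, $\tau<1$.

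A *detector* is a measurable function $f$ giving the probability of keeping $z$. Its *risk* and its *guarantee* are
$$R(f,P)=b_0\,\mathbb E_{P_0}(1-f)+\sum_{j\in J}b_j\,\mathbb E_{P_j}f,\qquad \bar R(f)=\sup_P R(f,P).$$
A risk of at most $\delta b_0$, with $\delta<1$, gives recall and precision at least $1-\delta$.

Let $q_j^r$ be the density of $b_jQ_j^r$ with respect to a common dominating measure on space $r$. For $S\subseteq J$, put $q_S^r=\sum_{j\in S}q_j^r$.

**Definition 1 (Overlap).** With $A_{r,S}=\{q_0^r<q_S^r\}$, define
$$\rho_r(S)=\int\min(q_0^r,q_S^r)=\int_{A_{r,S}}q_0^r+\int_{A_{r,S}^c}q_S^r. \tag{1}$$

This is the least error with which space $r$ separates the clean class from the rivals in $S$. Since $t\mapsto\min(a,t)$ is concave and nondecreasing, $\rho_r$ is nondecreasing and submodular. It vanishes on $\varnothing$, so it is also subadditive.

We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail. For $c,\Delta>0$, put
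$$\omega(c,\Delta)=\int\min\{\varphi(u),c\varphi(u-\Delta)\}\,du=\bar\Phi\Big(\frac\Delta2-\frac{\ln c}\Delta\Big)+c\,\bar\Phi\Big(\frac\Delta2+\frac{\ln c}\Delta\Big), \tag{2}$$
and set $\omega(0,\Delta)=0$.

### 3.2 REFINE: A Recap

REFINE computes a discriminative eigenvector for each class in each space. Space $r$ accepts an example if the eigenvector of its observed class gives the largest squared projection. The example is kept if some trusted space accepts it. Once the eigenvectors and trusted spaces are fixed, REFINE belongs to both of the following families.

**Definition 2 (Decision-Level and Union Detectors).** A *decision-level detector* has the form
$$f(z)=g\big(B_1(z^1),\dots,B_M(z^M)\big),$$
where the $B_r$ are arbitrary measurable bits and $g:\{0,1\}^M\to\{0,1\}$ is arbitrary. Random mixtures of such detectors are also allowed. A *union detector* has fixed sets $C_1,\dots,C_M$ and keeps $z$ exactly when $z^r\in C_r$ for some $r$. An untrusted space has $C_r=\varnothing$.

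### 3.3 Limitations of the Union Rule

**Proposition 1 (A Union Guarantees No More Than One Space).**

(a) For every profile, the best guarantee of a union detector is $\min_r\rho_r(J)$.

(b) For every noise rate $\eta\in(0,1/2)$ and every $\sigma>0$, there is a profile with $K=3$ and $M=2$, satisfying Assumptions 1 and 2, on which every union detector has risk at least $\eta/2$ under every coupling. On the same profile, an intersection of two local tests has guarantee at most $e^{-1/(4\sigma^2)}$.

> **Remark 1.** Better eigenvectors or better trusted sets cannot repair this loss. When two spaces expose different rivals, each of them lets in the rival that the other would remove.

## 4 Method

We first identify the best guarantee. We then approximate it with one decision per space.

### 4.1 The Best Possible Guarantee

Give each pair $(r,S)$ a weight $y_{r,S}\ge0$, which measures how far space $r$ is trusted against the rivals in $S$. Define
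$$V=\min\Big\{\sum_{r,S}y_{r,S}\,\rho_r(S)\ :\ y\ge0,\ \ \sum_r\sum_{S\ni j}y_{r,S}\ge1\ \text{ for all }j\in J\Big\}. \tag{3}$$
By linear programming duality,
$$V=\max\Big\{\sum_{j\in J}x_j\ :\ x\ge0,\ \ \sum_{j\in S}x_j\le\rho_r(S)\ \text{ for all }r,S\Big\}. \tag{4}$$

**Theorem 2 (Exact Value).** For every profile and every $y$ feasible in (3), the detector
$$f_y(z)=\Big(1-\sum_{r,S}y_{r,S}\,\mathbf 1[z^r\in A_{r,S}]\Big)_+$$
has guarantee at most $\sum_{r,S}y_{r,S}\rho_r(S)$. Moreover, there is a coupling under which every detector has risk at least $V$. Hence $\min_f\bar R(f)=V$.

> **Remark 2.** No risk bound that depends only on the profile can be smaller than $V$, even for a detector with unlimited clean training data. In the binary model of [1], $V=b_0\,\omega(\tau,\max_r\|v_0^r-v_1^r\|/\sigma)$.

### 4.2 Assigning Rivals to Spaces

A partition $(S_1,\dots,S_M)$ of $J$, with empty parts allowed, gives a feasible point of (3) by setting $y_{r,S_r}=1$. The corresponding *assignment detector* keeps $z$ exactly when $z^r\notin A_{r,S_r}$ for every $r$. It is a decision-level detector, and its guarantee is at most $\sum_r\rho_r(S_r)$. Algorithm 1 chooses the partition.

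**Algorithm 1 (Rival assignment).** *Input:* a profile. *Output:* a partition of $J$.

1. Take an optimal $y$ in (3). Let $\xi_{jr}$ be proportional to $\sum_{S\ni j}y_{r,S}$, normalized so that $\sum_r\xi_{jr}=1$ for each $j$.
2. Put $S_r(\theta)=\{j:\xi_{jr}>\theta\}$.
3. Draw a uniform ordered pair $(r,r')$ of distinct spaces and an independent uniform $\theta\in(0,1)$.
4. Assign the unassigned rivals of $S_r(\theta)$ to $r$, and those of $S_{r'}(1-\theta)$ to $r'$.
5. Repeat steps 3 and 4 with fresh draws until every rival is assigned.

### 4.3 Theoretical Analysis of the Assignment

After a few rounds, each rival is unlikely to remain unassigned. For general costs this need not make later rounds cheap, because a few rivals can cost as much as many. The next lemma rules this out in the model of [1].

**Lemma 3 (Square-Root Decay).** Under Assumptions 1 and 2, for all $r$, $S$ and $\lambda\in[0,1]$,
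$$\int\min(q_0^r,\lambda q_S^r)\le\sqrt\lambda\;\rho_r(S).$$

**Theorem 4 (Upper Bound).** Under Assumptions 1 and 2, the output of Algorithm 1 satisfies
$$\mathbb E\sum_r\rho_r(S_r)\le\Big(1+\sqrt{1-2/M}\Big)V.$$
In particular, some deterministic assignment detector has guarantee at most the right-hand side.

> **Remark 3.** The factor does not depend on the number of classes, the dimensions, the class angles, the variance or the noise rate. It improves on $M/2$ for every $M\ge4$, while $M/2$ is smaller for $M=3$. For $M=2$ the factor is one and the proof needs neither assumption, in agreement with Edmonds' polymatroid intersection theorem [6].

## 5 Lower Bounds

Assignment detectors use particular local tests and combine them by intersection. We now allow arbitrary tests and arbitrary combinations, and answer three questions by explicit constructions.

- **RQ1:** Can another decision-level detector achieve a constant below two?
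- **RQ2:** Is Gaussianity needed?
- **RQ3:** Is the clean majority needed?

### 5.1 RQ1: The Constant Two Is Sharp

For $2\le s\le M$, define
$$D_l=\binom{M-l}{s-1},\qquad c(M,s)=\frac sM\sum_{l=1}^M\sqrt{D_l/D_1}.$$

**Theorem 5 (Lower Bound).** Fix $2\le s\le M$, $\tau\in(0,1)$ and $\varepsilon>0$. There is a profile with noise ratio $\tau$, two-dimensional spaces and $K=1+M+\binom Ms$ that satisfies Assumptions 1 and 2 for some $\sigma$. It has a coupling $P$, in which every class is jointly Gaussian and nondegenerate, such that every decision-level detector satisfies
$$R(f,P)\ge\big(c(M,s)-\varepsilon\big)V.$$
Here $V>0$, and $c(M,\lceil\sqrt M\rceil)>2-4/\sqrt M$.

> **Remark 4.** The coupling is fixed before the detector, so learning the dependence does not help. The loss already appears with three spaces, where $c(3,2)>1.13$. In the construction, each space sees conclusive evidence against one rival and weaker evidence against many others. One bit cannot convey both strengths.

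### 5.2 RQ2: Without Gaussianity

**Theorem 6 (General Marginals).** Every profile has an assignment detector with guarantee at most $(M/2)V$. Conversely, fix $M\ge2$, $\tau\in(0,1)$ and $\varepsilon>0$. There is a profile on finite spaces, with noise ratio $\tau$ and $V>0$, on which every decision-level detector has risk at least $(M/2-\varepsilon)V$ under the conditionally independent coupling.

> **Remark 5.** The upper bound is Mizutani's theorem applied to (3). The lower bound adapts the weighted-level construction of [8] so that it applies to every combining rule.

### 5.3 RQ3: Without a Clean Majority

**Theorem 7 (Large Noise Ratio).** For every $M\ge2$, there is a profile satisfying Assumption 1, with $\tau>1$ and $V>0$, and a jointly Gaussian coupling under which every decision-level detector has risk at least $(M/4)V$.

> **Remark 6.** Charging more for a retained mislabeled example than for a discarded clean one amounts to multiplying $\tau$ by the cost ratio. Theorem 7 therefore also applies to a clean majority when the costs are unequal enough.

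## 6 Conclusion

Under the per-space assumptions of [1], the best guarantee for label-noise detection is the value of (3). A union of trusted spaces can fall arbitrarily short of it. Trusting spaces rival by rival and intersecting their decisions comes within a factor of two, and no decision-level method has a smaller constant uniformly in the numbers of spaces and classes.

Our upper bounds take the profile as known. We have not studied its estimation from a finite noisy sample, nor determined the exact Gaussian factor for a fixed $M\ge3$.

## Appendix A: Theoretical Analysis

### A.1 Proof of Proposition 1

*Recall.* Union detectors guarantee only what the best single space does.

*Proof.* (a) Put $p_r=Q_0^r(C_r)$, and let $r^*$ maximize $p_r$. Couple the clean marginals through one uniform variable $U$: draw $z^r$ from $Q_0^r$ conditioned on $C_r$ if $U\le p_r$, and conditioned on $C_r^c$ otherwise. A clean example is then discarded with probability $1-p_{r^*}$.

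Rival $j$ is kept with probability at least $Q_j^{r^*}(C_{r^*})$. The risk is thus at least that of the test $C_{r^*}$ alone, which is at least $\rho_{r^*}(J)$. Conversely, trusting only space $r$, with $C_r=A_{r,J}^c$, attains $\rho_r(J)$.

(b) Take $b=(1-\eta,\eta/2,\eta/2)$ and orthonormal vectors $e_1,e_2$. The clean class has mean $e_1$ in both spaces. Rival $r$ has mean $e_2$ in space $r$ and mean $e_1$ in the other space. With $p_r$ as above, the risk of a union under any coupling is at least
$$(1-\eta)(1-p_1-p_2)_++\tfrac\eta2(p_1+p_2)\ge\tfrac\eta2 .$$
Now keep an example only if $\langle z^r,e_1-e_2\rangle\ge0$ in both spaces. By a union bound, the risk is at most $(2-\eta)\bar\Phi(1/(\sqrt2\sigma))\le e^{-1/(4\sigma^2)}$. ∎

### A.2 Proof of Theorem 2

*Recall.* The best guarantee over all detectors is $V$.

We use the following theorem of Edmonds [6]. Let $\rho$ be nondecreasing and submodular, with $\rho(\varnothing)=0$. A sequence of distinct elements $j_1,\dots,j_l$, possibly empty, has prefixes $T_i=\{j_1,\dots,j_i\}$. Its *greedy vector* has coordinates $x_{j_i}=\rho(T_i)-\rho(T_{i-1})$ and is zero elsewhere. Then the polytope $\{x\ge0:\sum_{j\in S}x_j\le\rho(S)\text{ for all }S\}$ is the convex hull of the greedy vectors.

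*Proof.* **Upper bound.** Feasibility of $y$ gives, for every rival $j$,
$$1-f_y\le\sum_{r,S}y_{r,S}\mathbf 1[z^r\in A_{r,S}],\qquad f_y\le\sum_r\sum_{S\ni j}y_{r,S}\mathbf 1[z^r\notin A_{r,S}].$$
Integrate the first inequality against $b_0P_0$ and the second against $b_jP_j$, and add over the classes. Only marginals appear on the right, and (1) gives the claimed bound.

**Lower bound.** Let $x$ be optimal in (4). We claim that each space $r$ carries functions $n_j^r$ with
$$0\le n_j^r\le q_j^r,\qquad \sum_jn_j^r\le q_0^r,\qquad\int n_j^r=x_j .$$
For a greedy vector of $\rho_r$, take $n_{j_i}^r=\min(q_0^r,q_{T_i}^r)-\min(q_0^r,q_{T_{i-1}}^r)$, and zero for the other rivals. The conditions are preserved by convex combinations, so Edmonds' theorem gives the claim.

For measures $m^1,\dots,m^M$ of common mass $c$, write $\bigotimes_rm^r$ for their product divided by $c^{M-1}$, or for zero if $c=0$. Its marginals are the $m^r$. Identifying densities with measures, put $\nu_j=\bigotimes_rn_j^r$ and
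$$b_jP_j=\nu_j+\bigotimes_r(q_j^r-n_j^r),\qquad b_0P_0=\sum_{j\in J}\nu_j+\bigotimes_r\Big(q_0^r-\sum_{j\in J}n_j^r\Big).$$
This is a coupling. Under it, every detector satisfies
$$R(f,P)\ge\sum_{j\in J}\int\big[(1-f)+f\big]\,d\nu_j=\sum_jx_j=V.\qquad∎$$

### A.3 Proof of Lemma 3

*Recall.* Multiplying the rival weights by $\lambda\le1$ multiplies the overlap by at most $\sqrt\lambda$.

Ehrhard's inequality [11] states that, for the standard Gaussian measure $\gamma$, closed convex sets $A,B$ with measures in $(0,1)$, and $\alpha\in[0,1]$,
$$\Phi^{-1}\big(\gamma(\alpha A+(1-\alpha)B)\big)\ge\alpha\Phi^{-1}(\gamma(A))+(1-\alpha)\Phi^{-1}(\gamma(B)).$$

*Proof.* **Step 1.** Let $X$ be a standard Gaussian vector, and let
$$L=\sum_jc_j\exp\big(\langle\delta_j,X\rangle-\|\delta_j\|^2/2\big),\qquad c_j\ge0,\qquad\mathbb EL=\sum_jc_j<1.$$
We show that
$$\mathbb E\min(1,L)\ge2\,\mathbb P(L>1). \tag{5}$$
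This is immediate if $L$ is constant. Otherwise $h=\ln L$ is a nonconstant convex function of $X$, so it is unbounded above. Hence $H(u)=\mathbb P(h\le u)<1$ for every $u$. Since $\mathbb EL<1$, we also have $H(u)>0$ for some $u<0$.

Apply Ehrhard's inequality to the sublevel sets of $h$. It shows that $\psi=\Phi^{-1}\circ H$ is concave on the interval $\{H>0\}$, which contains $0$ in its interior. Put $t=\psi(0)$. Since $\psi(u)\to\infty$ as $u\to\infty$, a supporting line at $0$ has positive slope, say $1/a$. Therefore
$$H(u)\le\Phi(t+u/a)\qquad\text{for all }u.$$
In other words, $h$ stochastically dominates $a(G-t)$, where $G\sim\mathcal N(0,1)$.

It follows that $1>\mathbb Ee^h\ge e^{a^2/2-at}$, so $a<2t$. Consequently,
$$\mathbb E\min(1,L)\ge\mathbb E\min\big(1,e^{a(G-t)}\big)\ge\bar\Phi(t)+\mathbb E\big[e^{2t(G-t)};G\le t\big]=2\bar\Phi(t).$$
Since $\bar\Phi(t)=\mathbb P(L>1)$, this proves (5).

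**Step 2.** Under $Q_0^r$, the ratio $L=q_S^r/q_0^r$ has the above form. Indeed, take $X=(z^r-v_0^r)/\sigma$, $\delta_j=(v_j^r-v_0^r)/\sigma$ and $c_j=b_j/b_0$ for $j\in S$. The coefficients sum to at most $\tau<1$.

The function $F(\lambda)=\mathbb E\min(1,\lambda L)$ is Lipschitz. For almost every $\lambda\in(0,1)$, applying (5) to $\lambda L$ gives
$$\lambda F'(\lambda)=\mathbb E[\lambda L;\lambda L\le1]=F(\lambda)-\mathbb P(\lambda L>1)\ge F(\lambda)/2 .$$
Thus $F(\lambda)/\sqrt\lambda$ is nondecreasing on $(0,1]$. Multiplying $F(\lambda)\le\sqrt\lambda F(1)$ by $b_0$ proves the lemma. ∎

### A.4 Proof of Theorem 4

*Recall.* Algorithm 1 has expected cost at most $(1+\sqrt{1-2/M})V$.

*Proof.* Fix $r$ and order all rivals by decreasing $\xi_{jr}$. Let $u$ be the resulting greedy vector of $\rho_r$. Then $\sum_{j\in S}u_j\le\rho_r(S)$, with equality for every level set $S_r(\theta)$. Feasibility of $y$ gives $\xi_{jr}\le\sum_{S\ni j}y_{r,S}$. Hence
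$$\int_0^1\rho_r(S_r(\theta))\,d\theta=\sum_j\xi_{jr}u_j\le\sum_Sy_{r,S}\,\rho_r(S).$$
Put $p=2/M$. Summing over the spaces shows that the draws of one round satisfy
$$\mathbb E\big[\rho_r(S_r(\theta))+\rho_{r'}(S_{r'}(1-\theta))\big]\le pV. \tag{6}$$

Rival $j$ lies in the first set when $\theta<\xi_{jr}$, and in the second when $\theta>1-\xi_{jr'}$. These events are disjoint because $\xi_{jr}+\xi_{jr'}\le1$. So each round covers $j$ with probability exactly $\mathbb E(\xi_{jr}+\xi_{jr'})=p$, and the algorithm terminates almost surely.

Let $N_i$ be the set of rivals unassigned after $i$ rounds, so that $\mathbb P(j\in N_i)=(1-p)^i$. For fixed $r$ and $S$, Jensen's inequality and Lemma 3 give
$$\mathbb E\,\rho_r(S\cap N_i)\le\int\min\big(q_0^r,(1-p)^iq_S^r\big)\le(1-p)^{i/2}\rho_r(S). \tag{7}$$
The draws of round $i+1$ are independent of $N_i$. By subadditivity, the final cost is at most the sum of the costs of the sets assigned in the individual rounds. Combining (6) and (7),
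$$\mathbb E\sum_r\rho_r(S_r)\le pV\sum_{i\ge0}(1-p)^{i/2}=\frac{pV}{1-\sqrt{1-p}}=\big(1+\sqrt{1-p}\big)V.\qquad∎$$

### A.5 Forcing a Veto

All three lower bounds use the same device. Suppose $P_0$ is a product measure. A rival is *private to space $r$* if its law is a product measure whose marginals outside space $r$ are those of the clean class. Write $b_{\min}=\min_{0\le j<K}b_j$.

**Lemma 8.** Suppose $P_0$ is a product measure and every space has a private rival. Let $0<\delta\le1/(4M)$, and let a deterministic decision-level detector have risk at most $\delta b_{\min}$. Relabel its bits so that $\pi_r=P_0(B_r=1)\le1/2$. Then $\pi_r\le2\delta$ for all $r$, the all-zero pattern is kept, and
$$R(f,P)\ge(1-2M\delta)\,b_0\sum_r\pi_r+\sum_{j\in J}b_j\,P_j(B_1=\dots=B_M=0).$$

*Proof.* Every class has error probability at most $\delta$. Let $h_r(c)$ be the probability of keeping an example when bit $r$ is set to $c$ and the other bits are drawn under $P_0$. The clean error satisfies
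$$(1-\pi_r)(1-h_r(0))+\pi_r(1-h_r(1))\le\delta. \tag{8}$$
Hence $h_r(0)\ge1-2\delta>\delta$. The rival private to $r$ is kept with a probability that is a convex combination of $h_r(0)$ and $h_r(1)$, so $h_r(1)\le\delta$. Now (8) gives $\pi_r\le\delta/(1-\delta)\le2\delta$.

Under $P_0$, any given set of bits is therefore entirely zero with probability at least $1-2M\delta\ge1/2$. The all-zero pattern must be kept, since otherwise the clean error would be at least $1/2$. The pattern whose only one is in position $r$ must be discarded, since otherwise $h_r(1)\ge1/2$. That pattern has clean probability at least $(1-2M\delta)\pi_r$. Adding these errors proves the bound. ∎

For a fixed coupling, the risk of a mixture is the average of the risks of its components. It is therefore enough to treat deterministic detectors below.

### A.6 Proof of Theorem 5

*Recall.* On one jointly Gaussian instance, every decision-level detector loses a factor of almost $c(M,s)$.

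*Proof.* **The profile.** Fix $\Delta,\Gamma>0$. Each space has coordinates $(x^r,w^r)\in\mathbb R^2$, in which every class is Gaussian with identity covariance. The means are as follows.

- The clean class has mean $(0,0)$ in every space.
- For each $s$-element set $e\subseteq\{1,\dots,M\}$, there is a rival $e$. Its mean is $(\Delta,0)$ in the spaces of $e$ and $(0,0)$ elsewhere.
- For each $r$, there is a private rival. Its mean is $(0,\Gamma)$ in space $r$ and $(0,0)$ elsewhere.

Put $b_0=1/(1+\tau)$ and give every rival weight $ab_0$, where $a=\tau/(K-1)$. The three possible means are equidistant from $o=(\Delta/2,\Gamma/2)$. Thus the representations $z^r=((x^r,w^r)-o)/\|o\|$ satisfy Assumption 1 with $\sigma=1/\|o\|$.

In each space $r$, give weight $1/s$ to the set of the $D_1$ rivals $e\ni r$, and weight $1$ to the private rival of $r$. This is feasible in (3), so
$$V\le b_0\Big[\frac Ms\,\omega(aD_1,\Delta)+M\,\omega(a,\Gamma)\Big]. \tag{9}$$
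By (4), we also have $V\ge\min_r\rho_r(\{j\})>0$ for any rival $j$.

**The coupling.** Make the spaces independent for the clean class and for the private rivals. Fix $\kappa\in(0,1)$. For rival $e$, draw $U\sim\mathcal N(\Delta,1-\kappa)$ and set $x^r=U+\sqrt\kappa\,G_r$ for $r\in e$. The $G_r$ and all remaining coordinates are standard normal, independent of each other and of $U$. These laws are nondegenerate Gaussians with the required marginals.

**The risk of any decision-level detector.** Fix $0<\delta\le1/(4M)$, and suppose the risk is at most $\delta b_{\min}$. Relabel the bits as in Lemma 8. Let $\tilde\varphi$ be the density of $\mathcal N(0,1-\kappa)$. Let $p_r(u)$ be the probability that $B_r=1$ when $x^r\sim\mathcal N(u,\kappa)$ and $w^r\sim\mathcal N(0,1)$ are independent. Then $\pi_r=\int p_r\tilde\varphi$, and
$$P_e(B_1=\dots=B_M=0)=\prod_{r\notin e}(1-\pi_r)\int\tilde\varphi(u-\Delta)\prod_{r\in e}(1-p_r(u))\,du .$$
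The first product is at least $1-2M\delta$. Lemma 8 therefore gives
$$R(f,P)\ge(1-2M\delta)\,b_0\int\Big[\tilde\varphi(u)\sum_rp_r(u)+a\tilde\varphi(u-\Delta)\sum_e\prod_{r\in e}(1-p_r(u))\Big]du .$$

For fixed $u$, the bracket is affine in each $p_r(u)$ separately. Its minimum over $[0,1]^M$ is thus attained at a vertex. At a vertex with $i$ ones, the sum over $e$ equals $\binom{M-i}s=\sum_{l>i}D_l$. The bracket is then
$$\sum_{l\le i}\tilde\varphi(u)+\sum_{l>i}aD_l\,\tilde\varphi(u-\Delta)\ \ge\ \sum_{l=1}^M\min\{\tilde\varphi(u),\,aD_l\,\tilde\varphi(u-\Delta)\}.$$
Integrating, we conclude that every decision-level detector satisfies
$$R(f,P)\ge b_0\min\Big\{\delta\min(1,a),\ \ (1-2M\delta)\sum_{l=1}^M\omega\Big(aD_l,\frac\Delta{\sqrt{1-\kappa}}\Big)\Big\}. \tag{10}$$
Both (9) and (10) hold for every $\tau>0$.

**Choice of parameters.** By (2) and the estimate $\bar\Phi(x)\sim\varphi(x)/x$, for fixed $c>0$,
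$$\omega(c,\Delta)\sim2\sqrt c\;\bar\Phi(\Delta/2)\qquad(\Delta\to\infty).$$
Hence $\sum_l\omega(aD_l,\Delta)\to0$, and
$$\frac{\sum_l\omega(aD_l,\Delta)}{(M/s)\,\omega(aD_1,\Delta)}\longrightarrow c(M,s).$$
First choose $\delta$ small. Then choose $\Delta$ so large that this ratio is close to its limit and its numerator is less than $\delta\min(1,a)$. Finally let $\kappa\to0$ and $\Gamma\to\infty$. By continuity, the ratio of the bounds in (10) and (9) eventually exceeds $c(M,s)-\varepsilon$.

**The size of $c(M,s)$.** Put $n=M-s+1$. For $l\le n$,
$$\frac{D_l}{D_1}=\prod_{i=0}^{s-2}\Big(1-\frac{l-1}{M-1-i}\Big)\ge\Big(1-\frac{l-1}n\Big)^{s-1}.$$
Comparing the sum with an integral gives $\sum_l\sqrt{D_l/D_1}\ge n\int_0^1u^{(s-1)/2}du=2n/(s+1)$. Therefore
$$c(M,s)\ge2\Big(1-\frac1{s+1}\Big)\Big(1-\frac{s-1}M\Big).$$
For $s=\lceil\sqrt M\rceil$, both subtracted terms are less than $1/\sqrt M$. This gives $c(M,s)>2-4/\sqrt M$. ∎

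### A.7 Proof of Theorem 6

*Recall.* For general marginals, the worst-case factor is $M/2$.

*Proof.* **Upper bound.** Mizutani [4, Theorem 3.1] proves the following for any $M\ge2$ nondecreasing submodular functions that vanish on $\varnothing$: program (3) has an integer feasible point of cost at most $M/2$ times its optimum. Merge the sets chosen in each space, and remove repeated rivals. This gives a partition of no greater cost.

**Lower bound.** Take an even $m\ge2$, put $n=Mm/2$, and let $0<\zeta<1/(2m)$. Each space is $\{0,1,\dots,m\}\cup\{\star\}$. The classes are as follows.

- The clean class has independent coordinates. Each takes each of the values $1,\dots,m$ with probability $\zeta$, and is $0$ otherwise.
- For every $j\in\{0,\dots,m\}^M$ with $\sum_rj_r\ge n$, there is a rival concentrated at $j$.
- For every $r$, there is a private rival that takes the value $\star$ in space $r$.

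All these laws are products. Give the rivals equal weights, with noise ratio $\tau$.

Consider the detector that discards any example containing $\star$, and keeps any other with probability $(1-\sum_rz^r/n)_+$. Under every coupling, it keeps no rival. It discards a clean example with probability at most $M\zeta m(m+1)/(2n)=\zeta(m+1)$. Hence $V\le b_0\zeta(m+1)$. Applying (4) to a single point-mass rival shows that $V>0$.

Now fix $0<\delta\le1/(4M)$, and take a decision-level detector of risk at most $\delta b_{\min}$, relabeled as in Lemma 8. The symbol $0$ has bit $0$, because its clean probability exceeds $1/2$. Let $i_r$ be the largest numerical symbol with bit $0$ in space $r$.

If $\sum_ri_r\ge n$, the rival at $(i_1,\dots,i_M)$ is always kept, which contradicts the risk bound. Thus $\sum_ri_r<n$, and $\sum_r\pi_r\ge\zeta\sum_r(m-i_r)>\zeta n$. Every decision-level detector therefore has risk at least
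$$\min\{\delta b_{\min},\ (1-2M\delta)\,b_0\zeta n\}.$$
For small $\zeta$, the second term is the minimum, and it is at least $(1-2M\delta)\frac M2\frac m{m+1}V$. Choose $m$ large, $\delta$ small, and then $\zeta$ small. ∎

### A.8 Proof of Theorem 7

*Recall.* With Gaussian marginals and an unrestricted noise ratio, the factor can be at least $M/4$.

*Proof.* Use the construction of Appendix A.6 with $s=\lfloor M/2\rfloor+1$, so that $s(M-s+1)/M>M/4$. Choose $0<\delta\le1/(4M)$ such that this strict inequality survives multiplication of its left side by $1-2M\delta$. Choose $t>0$ with $M\bar\Phi(t)<\delta$.

For $\Delta>2t$, put $a=e^{\Delta^2/2-t\Delta}>1$ and $\tau=(K-1)a$. For every fixed $D>0$, dominated convergence gives
$$\omega(aD,\Delta)=\mathbb E\min\big(1,De^{\Delta(G-t)}\big)\longrightarrow\bar\Phi(t)\qquad(\Delta\to\infty).$$
Exactly $M-s+1$ of the $D_l$ are positive. Take $\Delta$ large, and then $\kappa$ small and $\Gamma$ large. The second term in (10) is then the minimum. The ratio of the bounds in (10) and (9) is arbitrarily close to $(1-2M\delta)\,s(M-s+1)/M$, which exceeds $M/4$. ∎
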